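# Convexity Characterizes Rainflow Cycle Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rainflow degradation cost of a battery is convex for every convex stress function. We ask which other ways of counting cycles have this property, and prove that there are none. A rule that counts constant-depth cycling correctly, and gives a convex cost for every stress function, returns the rainflow count on every periodic profile. If shortening a record cannot increase its cost, the usual half cycles of a non-periodic profile are forced as well. For one fixed stress function, we find the least and the greatest convex rate-independent models that fit the cycling tests. Both depend only on the rainflow depths, and for a power law they are within sharp logarithmic factors of the rainflow cost. Among rules that pair peaks with valleys, convexity for a single stress function already forces the rainflow cost.

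## I. Introduction

Battery aging is measured by cycling cells at constant depth, but a battery in a power market follows an irregular state of charge (SoC) profile. A degradation model must extend the test data to such profiles. To be useful in planning and dispatch, the extension should be convex.

The standard extension counts cycles by the rainflow algorithm. Shi, Xu, Tan and Zhang [1] showed that the resulting cost is convex; see also [2] and the alternative proof in [3]. This cost is now used in market models [4] and learned controllers [5]. Simpler cycle definitions have also been proposed for optimization [6], [7]. We ask how much freedom the modeler has: *is any other cycle count convex?*

The closest earlier results start from a given count and derive its properties. Rychlik [8] compares rainflow damage with that of other classical counts. Brokate, Dreßler and Krejčí [9] represent it by hysteresis operators and prove its continuity. Łochowski [10] gives variational formulas for truncated variation, which is the rainflow cost of a hinge stress function up to normalization. Our Lemma 1 and formula (8) are discrete versions of this known structure. We know of no earlier result in the converse direction.

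This paper makes three contributions.

1. We prove that rainflow is the only convex counting rule. Competing rules may use fractional cycles and may depend on timing in any way.
2. For one stress function, we find the exact range of convex rate-independent models. The extremes resemble the Marcinkiewicz and Lorentz norms, which are extremal among rearrangement-invariant norms [11, Ch. 2]. Here no rearrangement is given in advance, and the rainflow depths emerge from convexity.
3. For one stress function, we prove that the rainflow cost is the only convex peak–valley pairing cost, the greatest convex model obeying Miner's rule, and the only submodular model.

Section II describes the model, and Sections III and IV state the results. Section V evaluates the bounds for frequency regulation. Section VI proves the main theorems and Section VII concludes. The Appendix contains the remaining proofs.

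## II. Model

### A. Profiles, tests and counting rules

A profile is a vector $s\in\mathbb R^T$, with $T\ge2$. Except in Theorem 2, time is taken modulo $T$, so $s$ is one period of a repeated duty. Put $n=\lfloor T/2\rfloor$.

A *peak* is a maximal run of equal samples whose neighbors are both lower. A *valley* is defined symmetrically. A nonconstant profile has $k\le n$ peaks alternating with $k$ valleys. The monotone stretches between these turning points are *legs*, and the length of a leg is its absolute change in SoC.

A *$(k,d)$-test* has $k$ peaks at one level and $k$ valleys at a level lower by $d>0$. Its timing and mean level are arbitrary.

A *counting rule* assigns to each profile a histogram of depths $\mu_s$, meaning a finite nonnegative measure on $(0,\infty)$ with bounded support. The rule is *calibrated* if it counts nothing on constant profiles and exactly $k$ cycles of depth $d$ on every $(k,d)$-test.

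As in [1], we work on all of $\mathbb R^T$, so tests of every depth are included. A rule on $[0,1]^T$ that commutes with shifts and positive rescalings of SoC extends to this setting.

### B. Rainflow cycle counting algorithm

We use the four-point rule [12], taking the smallest cycles first.

**Algorithm 1.** Form the cyclic list of turning points. While it has more than two entries, choose a shortest leg, record its length, and delete both of its ends. Finally, record the difference of the last two entries.

A deletion replaces consecutive lengths $a,\ell,b$ by $a-\ell+b\ge\max(a,b)$. The depths are therefore recorded in nondecreasing order. Sort them as $d_1\ge\dots\ge d_n\ge d_{n+1}=0$, padding with zeros, and write
$$D_j=d_1+\dots+d_j,\qquad \gamma_k=d_k-d_{k+1}.$$

### C. Stress functions and degradation models

A *stress function* is a convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. It is nondecreasing, satisfies $\Phi(\theta d)\le\theta\Phi(d)$ for $0\le\theta\le1$, and is a mixture of *hinges*:
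$$\Phi(d)=\int_{[0,\infty)}(d-c)_+\,\nu(dc),\qquad \nu\ge0. \tag{1}$$
The cost of a counting rule is $F_\Phi(s)=\int\Phi\,d\mu_s$. The rainflow cost is $R_\Phi(s)=\sum_i\Phi(d_i)$. A subscript $c$ denotes the hinge $\Phi(d)=(d-c)_+$.

More generally, a *model* is any function $F:\mathbb R^T\to\mathbb R$. It is *calibrated to $\Phi$* if it vanishes on constants and equals $k\Phi(d)$ on $(k,d)$-tests. It is *rate-independent* if it depends only on the cyclic list of turning levels, with no distinguished starting point.

## III. Uniqueness

**Theorem 1 (Rainflow is the only convex count).** *Fix $T$. A calibrated counting rule has a convex cost for every stress function if and only if it returns the rainflow histogram on every profile.*

The "if" part is the known convexity theorem. The converse holds because the tests constrain a convex cost from both sides. Its proof has three steps.

1. *Decomposition.* Every profile is a convex combination of tests and a constant.
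2. *Upper bound.* For a hinge, suitable weights give $F_c\le R_c$.
3. *Lower bound.* The function $R_c$ is a maximum of affine functions. Each nonzero one agrees with $R_c$ near some test. There $F_c$ touches it from below, so it must support $F_c$ everywhere.

The result extends to *open* profiles, where time does not wrap around and the two ends count as turning points. Algorithm 1 now runs until no leg remains. When the chosen leg is first or last, it records a half cycle and deletes only the outer end. This is the usual count, with the residue treated as half cycles [1], [2]. An *open test* has $j$ legs of equal length $d$, and calibration means counting $j/2$ cycles of depth $d$.

**Theorem 2 (Half cycles).** *Rainflow is the only calibrated counting rule on open profiles of all lengths such that, for every stress function,*

1. *the cost is convex at each length, and*
2. *a window of consecutive samples never costs more than the whole profile.*

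*Uniqueness fails without the second condition.*

## IV. A Single Stress Function

A given cell has only one stress function. We now fix $\Phi$ and ask what convexity still forces.

### A. The extreme convex models

Define
$$L_\Phi(s)=\max_{1\le k\le n}k\,\Phi\!\left(\frac{D_k}{k}\right),\qquad 
U_\Phi(s)=\inf_{\theta_k>0,\ \sum\theta_k\le1}\ \sum_{k=1}^n k\,\theta_k\,\Phi\!\left(\frac{\gamma_k}{\theta_k}\right).$$

**Theorem 3 (Exact range).** *The models $L_\Phi$ and $U_\Phi$ are convex, rate-independent and calibrated to $\Phi$. Every model $F$ with these three properties satisfies*
$$L_\Phi\le F\le U_\Phi .$$
*For $T\ge4$, the two extremes coincide if and only if $\Phi$ is a multiple of a hinge.*

The model $F$ need not count cycles at all.

**Corollary 1 (Power laws).** *Let $\Phi(d)=\kappa d^p$, with $\kappa>0$ and $p>1$, and let $q=p/(p-1)$. Put*
$$a_k=k^{1/q}-(k-1)^{1/q},\qquad b_k=k^{1/p}-(k-1)^{1/p},$$
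$$P_n=\sum_{k=1}^n a_k^p,\qquad Q_n=\Big(\sum_{k=1}^n b_k^q\Big)^{p-1}.$$
*Every $F$ in Theorem 3 satisfies $R_\Phi/P_n\le F\le Q_nR_\Phi$, and both constants are attained. Moreover,*
$$P_n\le1+q^{-p}\ln n,\qquad Q_n\le(1+p^{-q}\ln n)^{p-1}, \tag{2}$$
*and in each inequality the ratio of the two sides tends to one as $n\to\infty$.*

### B. Pairing rules

A *pairing rule* chooses, for each profile, a bijection $\pi$ from its peaks to its valleys. The choice may depend on the whole profile and on $\Phi$. Its cost is $\sum_i\Phi(|M_i-m_{\pi(i)}|)$, where $M_i$ and $m_j$ are the peak and valley levels. Rainflow is one such rule.

**Theorem 4 (One stress function suffices for pairings).** *For every stress function $\Phi$, the cost $R_\Phi$ is the only convex pairing cost and the least continuous one. If $\Phi$ is strictly convex, a pairing rule with convex cost chooses the rainflow pairs at almost every profile.*

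### C. Miner's rule and submodularity

Suppose $s$ attains its maximum at two times, or its minimum at two times. Cut it there into two arcs. Let $s^1$ and $s^2$ each agree with $s$ on one arc and rest at the cutting level on the other. A model obeys *Miner's rule* if always $F(s)=F(s^1)+F(s^2)$.

A model is *submodular* if
$$F(s\vee s')+F(s\wedge s')\le F(s)+F(s'),$$
where $\vee$ and $\wedge$ are the pointwise maximum and minimum. For two identical batteries, this says that exchanging duties whenever their SoC curves cross adds no wear.

**Theorem 5 (Two further characterizations).** *Among models calibrated to $\Phi$, the rainflow cost is (a) the greatest convex model obeying Miner's rule, and (b) the only submodular model.*

## V. Case Study

The regulation study in [1] uses $\Phi(d)=4.5\times10^{-4}d^{1.3}$ and a four-second time step. Treating the horizon as one period, (2) gives the following bounds, rounded outward. They hold for every profile and every convex, rate-independent, calibrated model.

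| Horizon | $n$ | Lower bound on $F/R_\Phi$ | Upper bound on $F/R_\Phi$ |
|---|---|---|---|
| 2 hours | 900 | 0.49 | 1.42 |
| 1 day | 10,800 | 0.42 | 1.52 |
| 1 year | 3,942,000 | 0.30 | 1.71 |

To illustrate Theorem 1, consider range counting, which treats every leg as a half cycle. This rule is calibrated, so it cannot always be convex. Indeed, take $\Phi(d)=d^2$ and $s=(0,1+\varepsilon,1-\varepsilon,2)$. At $\varepsilon=-0.1,\ 0,\ 0.1$ its costs are $4,\ 4,\ 3.23$.

## VI. Proof

### A. Decomposition into tests

An *alternating sum of order $j$* is a linear functional
$$A(s)=\sum_{i=1}^j\big(s(t_i)-s(u_i)\big),$$
where $u_1,t_1,\dots,u_j,t_j$ are distinct times in cyclic order. Order zero is allowed.

We say that $y$ *follows* $s$ if, at every time step, $y$ rises only when $s$ rises and falls only when $s$ falls. Such a profile has no more peaks than $s$.

**Lemma 1.** *(a) For each $k$ with $\gamma_k>0$ there is a $(k,1)$-test $y_k$, with values in $[0,1]$ and following $s$, such that*
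$$s=\min s+\sum_k\gamma_ky_k. \tag{3}$$
*(b) $D_j(s)$ is the maximum of $A(s)$ over alternating sums of order at most $j$. If $s$ has at least $j$ peaks, the maximum is attained by the sum $A_j$ formed from the turning points of the last $j$ recorded cycles.*

*Proof.* (a) We use induction on the number $k$ of peaks, allowing any tie-breaking in Algorithm 1. The constant case is trivial. The shortest leg has length $d_k$. Let $y_k$ be $1$ at peaks, $0$ at valleys, and an affine function of $s$ on each leg. Then $s'=s-d_ky_k$ follows $s$ and has the same minimum. Each leg is shortened by $d_k$.

Shortening all legs equally commutes with the replacement $a,\ell,b\mapsto a-\ell+b$. The same deletions therefore record the numbers $d_i-d_k$. Those that record zero come first and only remove flat legs. The remaining ones are a run of Algorithm 1 on $s'$. Since $s'$ has fewer peaks, induction gives (3).

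(b) When $j$ cycles remain to be recorded, the $2j$ surviving turning points alternate, and each is an end of exactly one of those cycles. Hence $A_j(s)=D_j$. If $s$ has only $k<j$ peaks, then $A_k(s)=D_j$.

Conversely, let $A$ have order at most $j$. The terms of $A(y_k)$ are increments over disjoint arcs. Each is at most $1$, and the total rise of $y_k$ is $k$. Thus $A(y_k)\le\min(j,k)$, and
$$A(s)\le\sum_k\gamma_k\min(j,k)=D_j. \tag{4}$$
∎

In particular, the depths do not depend on tie-breaking, each $D_j$ is convex, and
$$R_c(s)=\max_{0\le j\le n}(D_j-jc)=\max_A\big(A(s)-c\cdot\operatorname{order}(A)\big). \tag{5}$$
By (1), $R_\Phi$ is convex, which recovers the periodic form of the theorem of [1]. Also, if $D_j(s)\le D_j(s')$ for all $j$, then $R_\Phi(s)\le R_\Phi(s')$.

**Lemma 2.** *Every convex model $F$ calibrated to $\Phi$ satisfies $F\le U_\Phi$. For hinges, $U_c=R_c$.*

*Proof.* Let $\theta$ be admissible in the definition of $U_\Phi$. By (3), $s$ is the convex combination of the profiles $\min s+(\gamma_k/\theta_k)y_k$ with weights $\theta_k$, and the constant $\min s$ with the remaining weight. Terms with $\gamma_k=0$ are read as constants. Convexity gives $F\le U_\Phi$. In particular $R_c\le U_c$.

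For $c=0$, both $U_c$ and $R_c$ equal $\sum_kk\gamma_k$. For $c>0$, put
$$\alpha_k=\min(d_k,c)-\min(d_{k+1},c).$$
Then $0\le\alpha_k\le\gamma_k$ and $\sum_k\alpha_k\le c$. Take $\theta_k=(1-\varepsilon)\alpha_k/c+\varepsilon/n$. As $\varepsilon\downarrow0$,
$$U_c(s)\le\sum_kk(\gamma_k-c\theta_k)_+\ \longrightarrow\ \sum_kk(\gamma_k-\alpha_k)=R_c(s).$$
∎

### B. Proof of Theorem 1

Rainflow is calibrated, and its costs are convex by (5). Consider any other rule with these properties, and fix $c>0$. Lemma 2 gives $F_c\le R_c$.

Let $A$ have order $j\ge1$. Choose a $(j,d)$-test $z$ with $d>c$, with valleys at the times $u_i$ and peaks at the times $t_i$, and linear in time between them. Every profile near $z$ has these same turning times and all legs longer than $c$. So $R_c$ equals the affine function $\ell=A-jc$ near $z$.

It follows that $F_c\le\ell$ near $z$, and calibration gives $F_c(z)=\ell(z)$. For any $s$ and small $\varepsilon>0$, convexity yields
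$$(1+\varepsilon)\ell(z)\le F_c\big(z-\varepsilon(s-z)\big)+\varepsilon F_c(s)\le(1+\varepsilon)\ell(z)-\varepsilon\ell(s)+\varepsilon F_c(s).$$
Hence $F_c\ge\ell$ everywhere. Since also $F_c\ge0$, (5) gives $F_c=R_c$.

Finally, $\mu_s$ is the distributional second derivative of $c\mapsto F_c(s)$ on $(0,\infty)$. It therefore equals the rainflow histogram. ∎

### C. Proof of Theorem 3

*The bounds.* The upper bound is Lemma 2. For the lower bound, let $s$ have $k\ge1$ peaks and fix $1\le j\le k$. Let $u_i,t_i$ be the times of $A_j$, indexed in cyclic order.

Let $z$ equal $\frac1j\sum_i s(t_i)$ at every $t_i$ and $\frac1j\sum_i s(u_i)$ at every $u_i$, and be linear between these times. This is a $(j,D_j/j)$-test. For small $\varepsilon>0$, the profile $w=(1-\varepsilon)z+\varepsilon s$ has the same turning times as $z$. It also has the same mean peak level and mean valley level.

For $r=0,\dots,j-1$, let $w_r$ take the values $w(u_{i+r})$ and $w(t_{i+r})$ at $u_i$ and $t_i$, with indices modulo $j$, and interpolate linearly. Rate independence gives $F(w_r)=F(w)$. The average of the $w_r$ is $z$, so
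$$F(z)\le F(w)\le(1-\varepsilon)F(z)+\varepsilon F(s).$$
Thus $F(s)\ge F(z)=j\Phi(D_j/j)$. For $j>k$ we have $D_j=D_k$ and $j\Phi(D_k/j)\le k\Phi(D_k/k)$. Hence $F\ge L_\Phi$.

*The extremes are admissible.* Both are rate-independent. Both are calibrated, by the inequality $\Phi(\theta d)\le\theta\Phi(d)$. The model $L_\Phi$ is convex because each $D_k$ is convex and $\Phi$ is convex and nondecreasing.

The problem defining $U_\Phi(s)$ is convex in $\theta$, has finite value, and has a strictly feasible point. Strong Lagrange duality [13, §5.2.3] gives
$$U_\Phi(s)=\sup_{\tau\ge0}\Big(\sum_k\omega_k(\tau)\gamma_k-\tau\Big),\qquad \omega_k(\tau)=\inf_{h>0}\frac{\tau+k\Phi(h)}h .$$
For fixed $\tau$, the sequence $\omega_k$ is nondecreasing and concave, and $\omega_0=0$. Its increments $\Delta_k=\omega_k-\omega_{k-1}$ are thus nonnegative and nonincreasing. Summing by parts twice,
$$\sum_k\omega_k\gamma_k=\sum_k\Delta_kd_k=\sum_{k<n}(\Delta_k-\Delta_{k+1})D_k+\Delta_nD_n .$$
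This is convex in $s$, so $U_\Phi$ is convex.

*Equality.* For hinges, $L_c=R_c=U_c$ by (5) and Lemma 2. Conversely, suppose $L_\Phi=U_\Phi$, so that both equal $R_\Phi$. For $a\ge b>0$, the profile $(0,a,0,b,0,\dots,0)$ gives
$$\Phi(a)+\Phi(b)=\max\{\Phi(a),\,2\Phi((a+b)/2)\}.$$
If $\Phi(b)>0$, this forces $\Phi$ to be affine on $[b,a]$. So $\Phi$ is affine wherever it is positive, and it is a multiple of a hinge. ∎

*Proof of Corollary 1.* Take $\kappa=1$. Every nonincreasing list of $n$ depths occurs, in the profile $(0,d_1,\dots,0,d_n)$ with an extra zero if $T$ is odd.

Minimizing over $\theta$ and then using Hölder's inequality gives
$$U_\Phi=\Big(\sum_kk^{1/p}\gamma_k\Big)^p=\Big(\sum_kb_kd_k\Big)^p\le Q_nR_\Phi.$$
Equality holds for the decreasing list $d_k=b_k^{q-1}$.

Next scale a nonconstant $s$ so that $L_\Phi(s)=1$. Then $D_k\le k^{1/q}=a_1+\dots+a_k$ for every $k$. The monotonicity noted after (5) gives $R_\Phi(s)\le P_n$, with equality for $d_k=a_k$.

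Finally, $a_k=q^{-1}\int_{k-1}^kt^{-1/p}\,dt$. For $k\ge2$, monotonicity of the integrand and Jensen's inequality give
$$\frac{q^{-p}}{k}\le a_k^p\le q^{-p}\ln\frac k{k-1}.$$
The same holds for $b_k$ with $p$ and $q$ exchanged. Summing proves (2) and the asymptotics. ∎

### D. Proof of Theorem 4

We prove that $F\le G$ whenever $F$ is a convex pairing cost and $G$ is a continuous one. Finite convex functions are continuous, so taking $R_\Phi$ in each role then gives the first assertion.

We use induction on the number $k$ of peaks. Both costs vanish when $k=0$. Suppose $F(s)>G(s)$ for a profile with peak levels $M_1^0,\dots,M_k^0$ and valley levels $m_1,\dots,m_k$. Let $m^*=\max_jm_j$, and let $\beta_i$ be the level of the higher valley adjacent to peak $i$.

Let $h_i$ be $1$ at peak $i$, $0$ at its adjacent valleys, affine in $s$ on its two legs, and $0$ elsewhere. Put
$$s_M=s+\sum_i(M_i-M_i^0)h_i,\qquad f(M)=F(s_M),\qquad g(M)=G(s_M).$$
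Then $f$ is convex and $g$ is continuous on $\mathbb R^k$. On $\Omega=\{M:M_i>\beta_i\ \forall i\}$, the profile $s_M$ has peak levels $M_i$ and the original valleys. So at each point of $\Omega$, each of $f$ and $g$ equals one of the functions
$$C_\pi(M)=\sum_i\phi(M_i-m_{\pi(i)}),\qquad \phi(x)=\Phi(|x|).$$
The function $\phi$ is convex on $\mathbb R$.

Choose $\varepsilon>0$ so that $H=f-g-\varepsilon\sum_i(M_i-\beta_i)$ is positive at $M^0$. Let $M^*$ maximize $H$ on $\prod_i[\beta_i,M_i^0]$. If some $M_i=\beta_i$, then $s_M$ has fewer than $k$ peaks, and $H(M)\le0$ by induction. Therefore $M^*\in\Omega$. For each coordinate vector $e_i$ and small $t>0$,
$$f(M^*)-f(M^*-te_i)\ge g(M^*)-g(M^*-te_i)+\varepsilon t.$$
Along some sequence $t\downarrow0$, we have $g(M^*-te_i)=C_\sigma(M^*-te_i)$ for one fixed $\sigma$. By continuity, $g(M^*)=C_\sigma(M^*)$ too. Taking left derivatives gives
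$$\partial_i^-f(M^*)\ge\phi'_-(M_i^*-m_{\sigma(i)})+\varepsilon\ge\phi'_-(M_i^*-m^*)+\varepsilon\quad\text{for every }i. \tag{6}$$

We now use the fact that some peak must be paired with the highest valley. A locally Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set [14, §3.1]. Apply this to each $f-C_\pi$. At almost every point of $\Omega$, we get $\nabla f=\nabla C_\pi$ for some $\pi$.

Choose such points $M^r\to M^*$, below $M^*$ in every coordinate and with a common $\pi$. Take $i$ with $m_{\pi(i)}=m^*$. For $t>0$, convexity gives
$$\frac{f(M^r)-f(M^r-te_i)}t\le\partial_if(M^r)=\phi'(M_i^r-m^*)\le\phi'_-(M_i^*-m^*).$$
Letting $r\to\infty$ and then $t\downarrow0$ contradicts (6). Hence $F\le G$.

For the last assertion, let $\Phi$ be strictly convex, so that $\phi$ is too. Fix a strict ordering of the $T$ samples, which fixes the turning times. If $\pi(i)\ne\sigma(i)$, then $C_\pi-C_\sigma$ is strictly monotone in $M_i$. By Fubini's theorem, distinct pairings have equal cost only on a null set. There are finitely many orderings and pairings, and the assertion follows. ∎

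## VII. Conclusion

Convexity and the constant-depth tests together determine rainflow counting. On periodic profiles, any simplified count that changes the histogram must either miscount a test or lose convexity for some stress function. For one stress function, the remaining range of convex rate-independent models is given exactly by $L_\Phi$ and $U_\Phi$, and among pairing costs no freedom remains. We have not treated tests whose outcome depends on C-rate or temperature.

## VIII. Appendix

### A. Proof of Theorem 2

In this subsection $d_1\ge d_2\ge\cdots$ are the half-cycle depths, with each full cycle listed twice. We take $n=T-1$, and $R_\Phi=\frac12\sum_i\Phi(d_i)$.

Deleting an end leg also commutes with shortening all legs equally. The proof of Lemma 1(a), by induction on the number of legs, therefore gives (3) with $y_k$ an open test having $k$ unit legs. The proof of Lemma 2, with all costs halved, gives $F_c\le R_c$ for every calibrated rule with convex costs.

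For times $t_0<\dots<t_j$, consider the functionals
$$B(s)=\pm\sum_{i=1}^j(-1)^i\big(s(t_i)-s(t_{i-1})\big).$$
As before, $B(y_k)\le\min(j,k)$, so $B(s)-jc\le D_j-jc\le2R_c(s)$.

Run the algorithm until every remaining leg is longer than $c$. Suppose $j$ legs remain. They produce exactly the $j$ half cycles deeper than $c$, and the sum of these depths is the sum of the remaining lengths. The surviving turning times thus give equality, and
$$2R_c(s)=\max_B\big(B(s)-jc\big), \tag{7}$$
where $j=0$ is allowed. By (7) and (1), rainflow satisfies both conditions of the theorem.

Now take any calibrated rule satisfying them. Fix $c>0$ and a functional $B$ with $j\ge1$. On the window $[t_0,t_j]$, choose a piecewise linear open test of depth greater than $c$, turning at the times $t_i$ with the orientation of $B$. Near this test, $2R_c=B-jc$. The argument of Section VI-B and the window condition give
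$$2F_c(s)\ge2F_c\big(s|_{[t_0,t_j]}\big)\ge B(s)-jc.$$
By (7), $F_c=R_c$ for all $c>0$, so the histograms agree.

To see that the window condition is needed, define
$$\tilde F_c(s)=\frac12\max\Big\{0,\ \max_{1=t_0<\dots<t_j=T}\ \sum_{i=1}^j\big(|s(t_i)-s(t_{i-1})|-c\big)\Big\}.$$
As a function of $c\ge0$, this is convex, piecewise linear and eventually zero. It is therefore the hinge cost of a finite histogram. It is also convex in $s$, so all costs of this rule are convex by (1).

On an open test with $k$ legs of length $d$, each inner sum is at most $\min(j,k)d-jc$, with equality at the turning times. Thus $\tilde F_c=\frac k2(d-c)_+$, and the rule is calibrated. On $(1,0,3)$, however, it counts one full cycle of depth $2$. Rainflow counts half cycles of depths $1$ and $3$. ∎

### B. Proof of Theorem 5(a)

*Rainflow obeys Miner's rule.* We may assume that $s^1$ and $s^2$ are nonconstant. The leg list of $s$ is the concatenation of their lists. Say a shortest leg belongs to $s^1$.

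If $s^1$ has two legs, the deletion records its one cycle and leaves the list of $s^2$. Otherwise, since $s^1$ starts and ends at an extreme level, its first and last legs are at least as long as their neighbors in $s^1$. We can therefore choose a shortest leg that is neither first nor last. Its deletion is the same operation in $s$ and in $s^1$. Induction on the number of legs proves additivity.

*Rainflow is greatest.* Let $F$ be convex and calibrated, and obey Miner's rule. We prove $F(s)\le R_\Phi(s)$ by induction on the number $k$ of peaks. Calibration covers $k\le1$.

For $k\ge2$ and $0<\lambda<1$, obtain $s_\lambda$ from (3) by replacing $y_1$ with the indicator of $\{y_1>\lambda\}$. If $\gamma_1=0$, put $s_\lambda=s$. Then $s=\int_0^1s_\lambda\,d\lambda$, which is a finite convex combination. The indicator is a $(1,1)$-test following $s$, so $s_\lambda$ has at most $k$ peaks. The estimate (4) gives $D_j(s_\lambda)\le D_j(s)$, and hence $R_\Phi(s_\lambda)\le R_\Phi(s)$.

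Let $(u_1,t_1)$ and $(u_2,t_2)$ be the valley and peak times of the last and next-to-last recorded cycles of $s$. Equality in (4) for $A_1$ and $A_2$ has two consequences.

- Every $y_l$ with $l\ge2$ equals $1$ at $t_1,t_2$ and $0$ at $u_1,u_2$.
- If $\gamma_1>0$, then $y_1(t_1)=1$, $y_1(u_1)=0$ and $y_1(t_2)=y_1(u_2)$.

Thus $s_\lambda$ attains its maximum at both $t_1,t_2$, or its minimum at both $u_1,u_2$. These times alternate, and the values at the $t$'s exceed those at the $u$'s by at least $d_2>0$. Cutting therefore gives two nonconstant pieces, each with fewer than $k$ peaks. Miner's rule and induction give $F(s_\lambda)\le R_\Phi(s_\lambda)\le R_\Phi(s)$. Convexity completes the proof. ∎

### C. Proof of Theorem 5(b)

*Rainflow is submodular.* The total rise $V(y)=\sum_t(y(t+1)-y(t))_+$ is submodular, since each term is a convex function of a difference. We have
$$R_c(s)=\min\{V(y):s-c\le y\le s\}. \tag{8}$$
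Indeed, a feasible $y$ satisfies $A(s)-jc\le A(y)\le V(y)$ for every $A$ of order $j$, so $R_c(s)\le V(y)$. With $\alpha_k$ as in Lemma 2, the profile $y=s-\sum_k\alpha_ky_k$ is feasible and has $V(y)\le\sum_kk(\gamma_k-\alpha_k)=R_c(s)$.

If $y,y'$ are optimal for $s,s'$, then $y\vee y'$ and $y\wedge y'$ are feasible for $s\vee s'$ and $s\wedge s'$. Hence $R_c$ is submodular, and so is $R_\Phi$ by (1).

*Uniqueness.* Let $F$ be calibrated and submodular. Profiles with at most two distinct values are tests or constants, so $F=R_\Phi$ on them.

Otherwise, let $M$ be the maximum of $s$, let $S$ be the set where it is attained, and let $h$ be the next largest value. Put $s'=s\wedge h$ and $v=(M-h)\mathbf 1_S$, so that $s=s'+v$. The complement of $S$ consists of arcs, with minima $m_1,\dots,m_j$.

Let $x$ equal $h$ on $S$ and $m_i$ throughout arc $i$. Let $x'$ equal $m_i$ at one minimizer of $s$ in arc $i$, and $h$ elsewhere. Then $x\le s'\le x'$, and all three agree on $S$. Submodularity for the pairs $(s'+v,x')$ and $(x+v,s')$ gives
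$$F(x'+v)-F(x')\le F(s)-F(s')\le F(x+v)-F(x). \tag{9}$$
The same inequalities hold for $R_\Phi$.

First suppose all valleys of $s$ have one level $m$. Then the four outer profiles in (9) are tests, and both bounds equal $j[\Phi(M-m)-\Phi(h-m)]$. The valleys of $s'$ again have one level, and $s'$ has fewer distinct values. By induction, $F=R_\Phi$ on all such profiles. Applying this to the model $s\mapsto F(-s)$ shows that $F=R_\Phi$ also on profiles whose peaks have one level.

For general $s$, each of the four outer profiles has its peaks at one level. On these, $F=R_\Phi$, and Miner's rule shows that both bounds in (9) equal
$$\sum_i\big[\Phi(M-m_i)-\Phi(h-m_i)\big].$$
Hence $F(s)-F(s')=R_\Phi(s)-R_\Phi(s')$. A second induction on the number of distinct values gives $F=R_\Phi$ everywhere. ∎
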